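# Graded Topology Preserving Networks that Learn Exactly Prescribed Winning Probabilities for Smooth Positive Densities on a Cube of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** Choi and Horowitz gave a learning law that drives a nearest neighbor quantizer to prescribed winning probabilities, with a convergence theorem for uniform scalar inputs and compatible targets. Using a different law, this paper extends that result to every dimension. The input is stationary and ergodic, with an unknown positive $C^2$ density on the unit cube that obeys known bounds. The target is the discretization of another such density, and the lattice sides satisfy $n_1\ge M$ and $n_k\ge Mn_{k-1}^2$ for a constant $M$. Under these assumptions a codebook with exactly the target probabilities exists, and a law that reads only the winner's index converges to it almost surely. The network defines an orientation preserving homeomorphism at every step, whose limit is within $O(1/n_1)$ of the Knothe–Rosenblatt map. For independent samples the error is $O(\sqrt{\log t/t})$. For stationary ergodic scalar inputs with any atomless law supported on an unknown interval, and at least three neurons, the compatible targets are characterized and each of them is learned.

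## I. INTRODUCTION

A self-organizing feature map assigns to each input the lattice coordinate of the nearest weight vector. Two properties are commonly asked of it [1]. The weights should sample a homeomorphism from the lattice domain to the input space, and the neurons should win with prescribed, usually equal, probabilities. Both must be reached from samples of an unknown distribution.

Ordering and convergence of Kohonen's algorithm are well studied for scalar inputs, and the survey [2] describes the obstacles in higher dimension. That algorithm does not control the winning probabilities. Choi and Horowitz [3] introduced a law for this purpose. Their Theorem III-A.1, whose proof is sketched, asserts convergence for a uniform scalar input and a target that is assumed to be compatible. They announce an extension to Lipschitz probability density functions (pdfs), and their later paper [4] treats unknown densities, again on the line.

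In higher dimension, prescribed probabilities are usually obtained by changing the winner rule. Examples are conscience biases [5], overlapping kernels [6], and additively weighted distances [7], whose weights Le Ny and Pappas [8] learn from samples. For the unmodified nearest neighbor rule, even existence is an issue. Pavone et al. [9] construct equitable Voronoi diagrams for constant densities and show that they can fail to exist on the line. Numerical and approximate constructions appear in [10], [11]. We know of no earlier convergence theorem for this problem that keeps the nearest neighbor rule and covers general smooth multivariate densities.

This paper proves such a theorem for positive $C^2$ input and target densities on the unit cube, with known bounds, and for *graded* lattices, in which each side is at least a constant times the square of the preceding one. Within that setting it improves on [3] in three ways. First, the dimension is arbitrary and the input need be neither uniform nor a product. Second, compatibility of the target is proved. Third, for independent samples there is a finite-time bound that is polynomial in the number of neurons. A second theorem treats ergodic scalar inputs on an unknown interval, with any atomless law and any compatible target. Both theorems concern new laws, and we make no claim about the kernel law of [3].

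Several ingredients are borrowed. The boundary update is the Robbins–Monro quantile recursion [12], and a related rule for scalar quantizers is in [13]. Recovering Voronoi sites by reflection is classical [14]. The triangular structure is that of Rosenblatt and Knothe, and its emergence under a separation of scales is known in optimal transport [15]. Weighted maximum norms and the subtraction of averaged noise are used as in [16]. The new step is to control the interaction of the actual Voronoi cells well enough to obtain exact probabilities and convergence from every admissible state.

## II. PROBLEM STATEMENT

### A. Optimal quantizers with a target probability distribution

Let $\mathbf X_{\mathbb Z}=\prod_{k=1}^d\{1,\dots,n_k\}$, $N=n_1\cdots n_d$ and $h_k=1/n_k$. Neuron $\gamma\in\mathbf X_{\mathbb Z}$ corresponds to the box $Q_\gamma=\prod_k[(\gamma_k-1)h_k,\gamma_kh_k]$ in $\mathbf X_{\mathbb R}=[0,1]^d$, with center $x_\gamma$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

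A codebook $(u_\gamma)$ defines the feature map
$$w(v)=\arg\min_\gamma|v-u_\gamma|,\tag{1}$$
with ties broken by a fixed rule. For a random input $u$, the winning probabilities are $p_\gamma=\Pr[w(u)=\gamma]$.

Following [3], a codebook is *optimal* for a target $p^o$ if $p=p^o$ and the $u_\gamma$ are the images of the $x_\gamma$ under an orientation preserving homeomorphism of $\mathbf X_{\mathbb R}$ onto the input support. The target is *compatible* if an optimal codebook exists.

### B. The learning problem

For $\Lambda\ge1$, let $\mathcal F_\Lambda$ be the class of $C^2$ pdfs on the unit cube with values in $[\Lambda^{-1},\Lambda]$ and with all first and second partial derivatives bounded by $\Lambda$. The constant $\Lambda$ is known. We assume:

- **(A1)** The inputs $u(1),u(2),\dots$ are stationary and ergodic, with an unknown pdf $f_U\in\mathcal F_\Lambda$.
- **(A2)** $p^o_\gamma=\int_{Q_\gamma}f_X$ for a prescribed $f_X\in\mathcal F_\Lambda$. The choice $f_X=1$ gives equiprobability.
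- **(A3)** $n_k\ge Mn_{k-1}^2$ for $1\le k\le d$, where $n_0=1$ and $M$ is the constant of Theorem III-A.1.

The task is to reach an optimal codebook recursively. Stationarity alone would not suffice, since a sequence that repeats its first sample is stationary.

The reference homeomorphism is the Knothe–Rosenblatt map $T$, which carries $f_X$ to $f_U$. Its $k$th component is the increasing function of $x_k$ that carries the conditional pdf $f_X(x_k\mid x_1,\dots,x_{k-1})$ to $f_U(v_k\mid T_1(x),\dots,T_{k-1}(x))$. These conditional pdfs are Lipschitz and bounded below. Hence $T$ and $T^{-1}$ are Lipschitz, with constants depending only on $d$ and $\Lambda$.

## III. NESTED NEURAL NETWORKS

We regard $\gamma$ as a word of $d$ letters and write $\gamma|k$ for its first $k$ letters. For a word $\sigma$, let $p_\sigma$ and $p^o_\sigma$ be the sums of $p_\gamma$ and $p^o_\gamma$ over all $\gamma$ beginning with $\sigma$.

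For $1\le k\le d$, a word $\sigma$ of length $k-1$ is called a *row of level $k$*. It carries coefficients $b_{\sigma1},\dots,b_{\sigma n_k}$. Put $\kappa=\Lambda^{-4}/8$. A row $(b_1,\dots,b_n)$ is *admissible* if, with $b_0=0$ and $b_{n+1}=1$,
$$b_2=3b_1,\qquad \frac{\kappa}{n}\le b_{j+1}-b_j\le\frac1{\kappa n}\quad(0\le j\le n).\tag{2}$$
An example is $b_j=(j-\frac12)/n$. Let $\mathcal L$ be the linear space of coefficient arrays with $b_{\sigma2}=3b_{\sigma1}$ in every row. Let $\mathcal K\subset\mathcal L$ be the compact convex set of arrays whose rows are all admissible.

In a state $b\in\mathcal K$ the network has three outputs.

1) The weights $\hat u_\gamma=(b_{\gamma|1},b_{\gamma|2},\dots,b_{\gamma|d})$.

2) The winner, given by Eq. (1) for these weights. Its distribution is denoted by $p(b)$.

3) The map $\hat u:[0,1]^d\to[0,1]^d$ with components
$$\hat u(x)_k=\sum_{\sigma\text{ of level }k}\hat b_\sigma(x_k)\prod_{l<k}\chi_{l,\sigma_l}(x_l).\tag{3}$$
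Here $\hat b_\sigma$ is the piecewise linear function through $(0,0)$, the points $((j-\frac12)h_k,b_{\sigma j})$, and $(1,1)$. The $\chi_{l,j}$ are the hat functions with nodes $(j-\frac12)h_l$, continued as constants beyond the extreme nodes, so that $\sum_j\chi_{l,j}=1$.

We have $\hat u(x_\gamma)=\hat u_\gamma$. The $k$th component of $\hat u$ depends only on $x_1,\dots,x_k$ and is an increasing bijection of $[0,1]$ in $x_k$. Thus $\hat u$ is a homeomorphism of the cube. The same holds along the segment from $\hat u$ to the identity, so $\hat u$ preserves orientation.

### A. Coefficient learning algorithm

The midpoints of a row are $m_j=(b_j+b_{j+1})/2$ for $1\le j<n$, and we set $m_0=0$, $m_n=1$. A row with $b_2=3b_1$ is recovered from $(m_1,\dots,m_{n-1})$ by the linear *reflection operator* $B$:
$$(Bm)_1=m_1/2,\qquad (Bm)_{j+1}=2m_j-(Bm)_j.\tag{4}$$

Let $w(t)$ be the winner for $u(t)$ in the state $b(t)$. With a gain $\beta>0$, the update is
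$$b(t+1)=\Pi\Big(b(t)-\frac\beta t\,V(w(t))\Big).\tag{5}$$

*Probability tracking term.* Let $P_{\sigma j}=\sum_{i\le j}p^o_{\sigma i}/p^o_\sigma$. The array $V(\gamma)\in\mathcal L$ vanishes except in the $d$ rows $\sigma=\gamma|(k-1)$, where it equals
$$\frac{Be}{p^o_\sigma},\qquad e_j=\mathbf 1\{\gamma_k\le j\}-P_{\sigma j}.\tag{6}$$

*Orientation preserving step.* The map $\Pi$ sweeps each row from left to right. Put
$$I_j=\Big[1-\frac{n+1-j}{\kappa n},\ 1-\frac{(n+1-j)\kappa}{n}\Big].$$
Let $\tilde b_2$ be the point of $I_2\cap[3\kappa/n,\,3/(2\kappa n)]$ nearest to $b_2$, and let $\tilde b_1=\tilde b_2/3$. For $j=3,\dots,n$, let $\tilde b_j$ be the point of
$$I_j\cap[\tilde b_{j-1}+\kappa/n,\ \tilde b_{j-1}+1/(\kappa n)]$$
nearest to $b_j$.

The first interval contains $3/(2n)$, and each later one is nonempty because $\tilde b_{j-1}\in I_{j-1}$. Thus $\Pi$ maps $\mathcal L$ into $\mathcal K$ and fixes $\mathcal K$. Clipping is 1-Lipschitz, in the maximum norm, as a function of the point and the two endpoints. By induction, any two rows satisfy
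$$|\tilde b_j-\tilde b'_j|\le\max_{2\le i\le j}|b_i-b'_i|\qquad(j\ge2).\tag{7}$$

Once the winner is known, an update takes $O(n_1+\dots+n_d)$ operations. The main result follows.

**Theorem III-A.1:** *For every $d\ge1$ and $\Lambda\ge1$ there is a constant $M=M(d,\Lambda)$ such that the following hold under (A1)–(A3), for every $\beta\ge M$ and every $b(1)\in\mathcal K$.*

1) *Exactly one $b^o\in\mathcal K$ satisfies $p(b^o)=p^o$. Its weights $u^o_\gamma$ form an optimal codebook, with the homeomorphism $u^o(\cdot)$ given by Eq. (3).*

2) *Every $\hat u(\cdot,t)$ is an orientation preserving homeomorphism of the cube. Almost surely, $\hat u_\gamma(t)\to u^o_\gamma$ and $\hat u(\cdot,t)\to u^o(\cdot)$ uniformly. Both $p_\gamma(b(t))$ and the fraction of samples won by $\gamma$ tend to $p^o_\gamma$.*

3) *If the inputs are independent and $0<\delta<1$, then with probability at least $1-\delta$, for all $t\ge1$,*
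$$\max_\gamma\|\hat u_\gamma(t)-u^o_\gamma\|\le C\left(\sqrt{\frac{NL_t}{n_d\,t}}+\frac{n_dNL_t}{t}\right),\qquad L_t=\log\frac{2Nt}{\delta}.\tag{8}$$

4) *The map $u^o(\cdot)$ and the feature map $w^o$ of the limit codebook satisfy, on the whole cube,*
$$\|u^o(x)-T(x)\|\le C/n_1,\qquad\|x_{w^o(v)}-T^{-1}(v)\|\le C/n_1.$$

*The constant $C$ depends only on $d$ and $\Lambda$, and in 3) also on $\beta$.*

### B. Convergence analysis

Write $\mu=1/M$. By (A3), $h_k\le\mu$, and $h_r\le\mu h_k^2$ for $r>k$. The positive constants $c,C$ depend only on $d$ and $\Lambda$, and on $\beta$ where Eq. (5) is used. They do not depend on the lattice or on $\mu$, which is taken sufficiently small in terms of $d$ and $\Lambda$.

For two states $b,b'$, let $\Delta=\|b-b'\|$. Let $\Delta_{<k}$ be the same maximum restricted to levels below $k$, with $\Delta_{<1}=0$.

The operator $B$ forms alternating sums and can amplify an error by a factor of order $n$. The first lemma identifies errors that it does not amplify. Put $\operatorname{TV}(e)=\sum_{j=1}^{n-1}|e_j-e_{j-1}|$, with $e_0=0$.

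**Lemma III-B.1:** *(a) $\|Be\|\le2n\|e\|$ and $\|Be\|\le2\operatorname{TV}(e)$.*

*(b) If $D=Bm$ and $e_j=\phi_jm_j$, then for $2\le j\le n$,*
$$|(Be)_j-\phi_{j-1}D_j|\le\sum_{2\le i<j}|\phi_i-\phi_{i-1}|\,|D_i|.$$

*Proof:* The first bound is immediate from Eq. (4). The numbers $y_j=(Be)_j-e_{j-1}$ satisfy $y_1=y_2=e_1/2$ and $y_{j+1}=e_j-e_{j-1}-y_j$. So $|y_j|\le\operatorname{TV}(e)$, and also $|e_{j-1}|\le\operatorname{TV}(e)$. For (b), the numbers $r_j=(Be)_j-\phi_{j-1}D_j$ satisfy $r_2=0$ and $r_{j+1}=(\phi_j-\phi_{j-1})D_j-r_j$. $\diamondsuit$

We next describe the Voronoi cells. For a word $\rho$ of length $k$ and $z=(v_{k+1},\dots,v_d)\in[0,1]^{d-k}$, set
$$R_\rho(z)=\min_{\gamma:\ \gamma|k=\rho}\ \sum_{r>k}(v_r-b_{\gamma|r})^2 .$$
For a row $\sigma$ of level $k$ and $1\le j<n_k$, define
$$\xi_{\sigma j}(z)=m_{\sigma j}+\zeta_{\sigma j}(z),\qquad \zeta_{\sigma j}=\frac{R_{\sigma(j+1)}-R_{\sigma j}}{2(b_{\sigma(j+1)}-b_{\sigma j})}.\tag{9}$$
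For $j=0$ and $j=n_k$, put $\zeta_{\sigma j}=0$ and $\xi_{\sigma j}=m_{\sigma j}$. At level $d$, all the $\zeta$ vanish.

**Lemma III-B.2:** *Let $b,b'\in\mathcal K$ and let $\sigma$ be a row of level $k$.*

*(a) $|\zeta_{\sigma j}|\le C\mu h_k^3$ and $|\zeta_{\sigma j}(z)-\zeta'_{\sigma j}(z')|\le C\mu h_k(\Delta+\|z-z'\|)$.*

*(b) If $r>k$ and $z,z'$ differ only in $v_r,\dots,v_d$, then $|\zeta_{\sigma j}(z)-\zeta_{\sigma j}(z')|\le C\mu h_kh_r$.*

*(c) $ch_k\le\xi_{\sigma j}-\xi_{\sigma(j-1)}\le Ch_k$. For almost every $v$ whose winner begins with $\sigma$, the next letter is the $j$ with $\xi_{\sigma(j-1)}(z)<v_k<\xi_{\sigma j}(z)$.*

*Proof:* Every point of $[0,1]$ is within $h_l/\kappa$ of a coefficient of any given row of level $l$. Hence any word of length $r-1$ can be completed so that the terms with index at least $r$ total at most $Ch_r^2$. It follows that $R_\rho$ lies between $R^{<r}_\rho$ and $R_\rho^{<r}+Ch_r^2$, where $R^{<r}_\rho$ is the minimum with those terms omitted. Since $R^{<r}_\rho$ does not involve $v_r,\dots,v_d$, and $n_kh_r^2\le\mu h_kh_r$, we obtain (b).

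Taking $r=k+1$ gives $0\le R_\rho\le Ch_{k+1}^2$, and so the first bound in (a). The function $\sqrt{R_\rho}$ is a distance to a finite set, so it is $C$-Lipschitz in $(z,b)$. Therefore
$$|R_\rho(z)-R'_\rho(z')|\le Ch_{k+1}(\Delta+\|z-z'\|).$$
The quotient in Eq. (9) thus changes by at most $C(n_kh_{k+1}+n_k^2h_{k+1}^2)(\Delta+\|z-z'\|)$, which completes (a).

The inequalities in (c) follow from (a) and Eq. (2). Weights beginning with $\sigma$ share their first $k-1$ coordinates, so the next letter minimizes $(v_k-b_{\sigma j})^2+R_{\sigma j}(z)$. The increment of this expression from $j$ to $j+1$ is $2(b_{\sigma(j+1)}-b_{\sigma j})(\xi_{\sigma j}(z)-v_k)$. Since $\xi_{\sigma j}$ increases with $j$, (c) follows. $\diamondsuit$

For a row $\sigma$ of level $k$, let $\varphi^b_\sigma(y)$ be the conditional pdf of $y=(v_k,\dots,v_d)$ given that the winner begins with $\sigma$. By Lemma III-B.2(c),
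$$\frac{p_{\sigma j}(b)}{p_\sigma(b)}=\int\!\int_{\xi_{\sigma(j-1)}(z)}^{\xi_{\sigma j}(z)}\varphi^b_\sigma(v_k,z)\,dv_k\,dz.\tag{10}$$

**Lemma III-B.3:** *Let $b,b'\in\mathcal K$.*

*(a) $c\le\varphi^b_\sigma\le C$ and $c\le p_\sigma(b)/p^o_\sigma\le C$.*

*(b) $|\varphi^b_\sigma(y)-\varphi^{b'}_\sigma(y')|\le C(\Delta_{<k}+\mu\Delta+\|y-y'\|)$.*

*(c) There is a pdf $\psi^b_\sigma\in\mathcal F_{\Lambda^2}$ on $[0,1]$, continuous in $b$ in the uniform norm, such that*
$$\epsilon_{\sigma j}(b):=\frac{p_{\sigma j}(b)}{p_\sigma(b)}-\int_{m_{\sigma(j-1)}}^{m_{\sigma j}}\psi^b_\sigma\qquad\text{satisfies}\qquad|\epsilon_{\sigma j}(b)|\le C\mu h_k^2 .$$

*Proof:* For $l<k$, let $\xi_l^\pm=m_l^\pm+\zeta_l^\pm$ be the two boundaries belonging to the $l$th letter of $\sigma$. Put $\ell_l=m_l^+-m_l^-\in[ch_l,Ch_l]$. Up to a null set, the winner begins with $\sigma$ exactly when $\xi_l^-<v_l<\xi_l^+$ for all $l<k$.

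For $\tau\in[0,1]^{k-1}$, define $X_{k-1},\dots,X_1$ in this order, and then $J$, by
$$X_l=(1-\tau_l)\xi_l^-+\tau_l\xi_l^+,\qquad J=\prod_{l<k}\Big(1+\frac{\zeta_l^+-\zeta_l^-}{\ell_l}\Big).$$
Here the functions with index $l$ are evaluated at $(X_{l+1},\dots,X_{k-1},y)$. Integrating in $v_1$, then in $v_2$, and so on, gives
$$p_\sigma(b)\,\varphi^b_\sigma(y)=\Psi(y)\prod_{l<k}\ell_l,\qquad\Psi(y)=\int f_U(X(\tau,y),y)\,J(\tau,y)\,d\tau .$$
For $k=1$ this reads $\Psi=f_U$. Lemma III-B.2(a) gives $\frac12\le J\le2$, and $p^o_\sigma$ is comparable to $\prod_{l<k}h_l$. This proves (a).

By the same lemma, at a fixed $\tau$,
$$\|X-X'\|\le\Delta_{<k}+C\mu(\Delta+\|X-X'\|+\|y-y'\|),$$
$$|J-J'|\le C\mu(\Delta+\|X-X'\|+\|y-y'\|).$$
For small $\mu$, the term $C\mu\|X-X'\|$ in the first inequality can be absorbed on the left. This gives the bound in (b) for $\Psi$. Since $c\le\Psi\le C$, the bound survives normalization.

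For (c), freeze $X$ and $J$ at $y=0$:
$$\bar\Psi(y)=\int f_U(X(\tau,0),y)\,J(\tau,0)\,d\tau.\tag{11}$$
Let $\psi^b_\sigma$ be the $v_k$-marginal of $\bar\Psi/\int\bar\Psi$. It belongs to $\mathcal F_{\Lambda^2}$ and is continuous in $b$.

Put $\theta=\|X(\tau,y)-X(\tau,0)\|$. By Lemma III-B.2(a) and (b), replacing $y$ by $0$ changes each $\zeta_l^\pm$ by at most $C\mu h_l(h_k+\theta)$. Hence $\theta\le C\mu h_k$, and $J$ changes by at most $C\mu h_k$. So $|\Psi-\bar\Psi|\le C\mu h_k$.

In Eq. (10), replacing $\xi$ by $m$ costs at most $C\mu h_k^3$. Replacing $\varphi^b_\sigma$ by $\bar\Psi/\int\bar\Psi$ then costs at most $C\mu h_k^2$. $\diamondsuit$

Eq. (10) and these two lemmas also show that $p(b)$ is Lipschitz on $\mathcal K$. We can now prove compatibility.

Let $F$ be the distribution function of $\psi^b_\sigma$. Let $G$ be that of $x_k$ under $f_X$, conditioned on the union of the boxes $Q_\gamma$ with $\gamma$ beginning with $\sigma$. Then $P_{\sigma j}=G(jh_k)$. Both densities lie in $\mathcal F_{\Lambda^2}$. Hence $S^b_\sigma=F^{-1}\circ G$ has derivative in $[\Lambda^{-4},\Lambda^4]$, and its second and third derivatives are bounded by $C$.

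**Lemma III-B.4:** *There is $b^o\in\mathcal K$ with $p(b^o)=p^o$ and*
$$|b^o_{\sigma j}-S^{b^o}_\sigma((j-\tfrac12)h_k)|\le C\mu h_k\tag{12}$$
*in every row of level $k$. Moreover, $b^o+Y\in\mathcal K$ whenever $Y\in\mathcal L$ and $\|Y\|\le\kappa h_d/2$.*

*Proof:* Fix $b\in\mathcal K$ and a row, and drop the indices $\sigma$ and $k$. Put $\eta_j=\sum_{i\le j}\epsilon_i(b)$, so that $|\eta_j|\le C\mu h$ and $\eta_n=0$. The numbers $P_j-\eta_j$ increase from $0$ to $1$. Define
$$m^*_j=F^{-1}(P_j-\eta_j),\qquad b^*=Bm^*.$$
Doing this in every row gives a continuous map $b\mapsto b^*$ from $\mathcal K$ to $\mathcal L$.

Let $q_j=S(jh)$. Then
$$m^*_j-q_j=-\eta_j\theta_j,\qquad\theta_j=\int_0^1(F^{-1})'(P_j-s\eta_j)\,ds.$$
Here $|\theta_j|\le C$ and $|\theta_j-\theta_{j-1}|\le Ch$. Each increment of $m^*-q$ is therefore at most $C\mu h^2$ in absolute value. Lemma III-B.1(a) gives $\|b^*-Bq\|\le C\mu h$.

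Let $s_j=S((j-\frac12)h)$ and $\rho_j=s_j+s_{j+1}-2q_j$. Taylor's formula gives $|\rho_j|\le Ch^2$ and $|\rho_{j+1}-\rho_j|\le Ch^3$. The differences $y_j=(Bq)_j-s_j$ satisfy $|y_1|\le Ch^2$ and $y_{j+1}=-\rho_j-y_j$. Thus $|y_2|\le Ch^2$ and $|y_{j+2}-y_j|\le Ch^3$, so that $\|y\|\le Ch^2\le C\mu h$.

We have shown that $|b^*_j-s_j|\le C\mu h$. The gaps of $0,s_1,\dots,s_n,1$ lie in $[4\kappa h,h/(8\kappa)]$. For small $\mu$, those of $b^*$ therefore lie in $[2\kappa h,h/(2\kappa)]$. So $b^*\in\mathcal K$, with the stated margin.

Brouwer's theorem gives a fixed point $b^o$. At this point, in every row,
$$\sum_{i\le j}p_{\sigma i}/p_\sigma=F(m_j)+\eta_j=P_{\sigma j}.$$
Multiplying conditional probabilities along $\gamma$ gives $p_\gamma=p^o_\gamma$. $\diamondsuit$

The mean update is $H(b)=\sum_\gamma p_\gamma(b)V(\gamma)$. We show that it is diagonally dominant on all of $\mathcal K$ in a weighted norm on $\mathcal L$, namely
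$$\|D\|_*=\max_{k,\ \sigma\text{ of level }k,\ j\ge2}\frac{|D_{\sigma j}|}{\omega_{kj}},\qquad\omega_{kj}=e^{\lambda(2k+jh_k)}.$$
The weights increase with $j$, so $\Pi$ is nonexpansive in this norm by Eq. (7). Also $\|D\|_*\le\|D\|\le e^{(2d+1)\lambda}\|D\|_*$.

**Lemma III-B.5:** *There is $\lambda=\lambda(d,\Lambda)>0$ such that, for small $\mu$, every $b\in\mathcal K$ and $D=b-b^o$ satisfy*
$$H_{\sigma j}(b)=a_{\sigma j}\big(D_{\sigma j}+\theta_{\sigma j}\,\omega_{kj}\|D\|_*\big)\qquad(j\ge2),\tag{13}$$
*with $|\theta_{\sigma j}|\le\frac12$ and $c_0\le a_{\sigma j}\le C_0$. The positive constants $c_0,C_0$ depend only on $d$ and $\Lambda$.*

*Proof:* Take $b'=b^o$ in the preceding lemmas. Row $\sigma$ of $H(b)$ is $(p_\sigma(b)/p^o_\sigma)\,BE$, where $E_j=\sum_{i\le j}p_{\sigma i}(b)/p_\sigma(b)-P_{\sigma j}$. Since $E$ vanishes at $b^o$, Eq. (10) gives
$$E_j=\int\!\int_{\xi^o_j}^{\xi_j}\varphi^b_\sigma\,dv_k\,dz+\int\!\int_0^{\xi^o_j}(\varphi^b_\sigma-\varphi^{b^o}_\sigma)\,dv_k\,dz .$$

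The increments in $j$ of the second term are integrals over disjoint sets. By Lemma III-B.3(b), its total variation is at most $C(\Delta_{<k}+\mu\Delta)$.

By Lemma III-B.2(a), the first term differs by at most $C\mu h_k\Delta$ from $\phi_j(m_j-m^o_j)$, where
$$\phi_j=\int\!\int_0^1\varphi^b_\sigma\big((1-s)\xi^o_j(z)+s\xi_j(z),\,z\big)\,ds\,dz .$$
Lemmas III-B.2(c) and III-B.3 give $c_1\le\phi_j\le C$ and $|\phi_j-\phi_{j-1}|\le Ch_k$, with $c_1>0$.

Apply the three estimates of Lemma III-B.1 to these three contributions. We obtain
$$|(BE)_j-\phi_{j-1}D_{\sigma j}|\le C_1\Big(h_k\sum_{2\le i<j}|D_{\sigma i}|+\Delta_{<k}+\mu\Delta\Big).$$
We have $h_k\sum_{i<j}\omega_{ki}\le\omega_{kj}/\lambda$, and every weight of a lower level is at most $e^{-\lambda}\omega_{kj}$. So the right side is at most
$$C_1\big(\lambda^{-1}+e^{-\lambda}+\mu e^{(2d+1)\lambda}\big)\,\omega_{kj}\|D\|_* .$$
Choose $\lambda$ with $C_1(\lambda^{-1}+e^{-\lambda})\le c_1/4$, and then $\mu$ with $C_1\mu e^{(2d+1)\lambda}\le c_1/4$. Eq. (13) follows with $a_{\sigma j}=\phi_{j-1}p_\sigma(b)/p^o_\sigma$. $\diamondsuit$

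The last lemma averages the noise. It is stated so that it also applies in Section III-C.

**Lemma III-B.6:** *Let $u(t)$ be stationary and ergodic, with a law $\mathsf P$ that is absolutely continuous on $\mathbb R^d$ or atomless on $\mathbb R$. Let $(W_\gamma(t))$ be random partitions of the input space into $N$ sets. Suppose that for each $\varepsilon>0$ there is $\eta>0$ such that, for every $t$, there are convex Borel sets*
$$A_\gamma\subset\bigcap_{t\le s\le(1+\eta)t}W_\gamma(s)\qquad\text{with}\qquad\sum_\gamma\mathsf P(A_\gamma)\ge1-\varepsilon .$$
*Then almost surely, for every $\gamma$,*
$$\frac1t\sum_{s\le t}\big(\mathbf 1\{u(s)\in W_\gamma(s)\}-\mathsf P(W_\gamma(s))\big)\to0.\tag{14}$$

*Proof:* We use a theorem of Ranga Rao [17]: if $\mathsf P$ gives no mass to the boundary of any convex set, then weak convergence to $\mathsf P$ is uniform over convex Borel sets. With the ergodic theorem, it gives almost surely
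$$\Gamma_t:=\sup_{A\text{ convex}}\Big|\sum_{s\le t}\big(\mathbf 1_A(u(s))-\mathsf P(A)\big)\Big|=o(t).$$
On a block $t<s\le t'\le(1+\eta)t$ we have $\mathsf P(W_\gamma(s))\le\mathsf P(A_\gamma)+\varepsilon$. The block therefore contributes at least $-\Gamma_t-\Gamma_{t'}-\varepsilon(t'-t)$ to the sum in Eq. (14).

Summing over geometrically growing blocks shows that each average has lower limit at least $-\varepsilon$, and hence at least $0$. The averages sum to zero over $\gamma$, so each tends to zero. $\diamondsuit$

*Proof of Theorem III-A.1:* Take $M\ge\max(2,2/c_0)$ large enough for the lemmas.

*Part 1.* Existence is Lemma III-B.4. If $p(b)=p^o$, then $H(b)=0$. Eq. (13), at a coordinate attaining $\|b-b^o\|_*$, then forces $b=b^o$.

*Part 2.* The states remain in $\mathcal K$, which gives the homeomorphism property. Define
$$\nu_t=V(w(t))-H(b(t)),\qquad Y_{t+1}=-\frac\beta t\sum_{s\le t}\nu_s,\qquad Z_t=b(t)-b^o-Y_t,$$
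with $Y_1=0$.

We first check the hypothesis of Lemma III-B.6, allowing constants in this paragraph to depend on $N$. By Eq. (7), the weights move by $O(\eta)$ between times $t$ and $(1+\eta)t$. For a large enough constant $C'$ we may take
$$A_\gamma=\{v\in[0,1]^d:\ |v-\hat u_\gamma(t)|^2+C'\eta<|v-\hat u_{\gamma'}(t)|^2\ \text{ for all }\gamma'\ne\gamma\}.$$
These sets are convex. Distinct weights are at least $\kappa h_d$ apart, so the rest of the cube lies in at most $N^2$ slabs of width $O(\eta)$. Thus Eq. (14) holds for the cells of the feature map. Since $\nu_t=\sum_\gamma(\mathbf 1\{w(t)=\gamma\}-p_\gamma(b(t)))V(\gamma)$, we get $Y_t\to0$ almost surely.

Let $t_0\ge\beta C_0$ be such that $\|Y_t\|\le\kappa h_d/2$ for all $t\ge t_0$. For these $t$, Lemma III-B.4 shows that $\Pi$ fixes $b^o+Y_{t+1}$. Since $\Pi$ is nonexpansive and $Y_{t+1}=(1-1/t)Y_t-\beta\nu_t/t$,
$$\|Z_{t+1}\|_*\le\Big\|Z_t-\frac\beta tH(b(t))+\frac1tY_t\Big\|_*.\tag{15}$$

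Insert Eq. (13) with $D=Z_t+Y_t$, and write $\alpha=\beta a_{\sigma j}/t\le1$. Coordinate $\sigma j$ on the right, divided by $\omega_{kj}$, has absolute value at most
$$\Big(1-\frac\alpha2\Big)\|Z_t\|_*+\Big(\frac{3\alpha}2+\frac1t\Big)\|Y_t\|_* .$$
Since $\beta c_0\ge2$, it follows that $t\|Z_{t+1}\|_*\le(t-1)\|Z_t\|_*+C\|Y_t\|_*$. Summing, and using $\|Z_{t_0}\|\le2$, gives
$$\|b(t)-b^o\|\le\|Y_t\|+\frac Ct\Big(t_0+\sum_{t_0\le s<t}\|Y_s\|\Big)\qquad(t\ge t_0).\tag{16}$$
Hence $b(t)\to b^o$. The remaining claims follow from Eq. (3), the continuity of $p$, and Eq. (14).

*Part 3.* Put $\bar N=N/n_d$. For independent inputs, the $\nu_t$ are martingale differences. By Lemma III-B.1(a), row $\sigma$ of $V(\gamma)$ is bounded by $4/p^o_\sigma\le4\Lambda\bar N$, and it vanishes unless $\gamma$ begins with $\sigma$. By Lemma III-B.3(a), each coordinate of $\nu_t$ thus has both absolute value and conditional variance at most $C\bar N$.

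Freedman's inequality [18] applies to a martingale starting at zero with increments bounded by $R$ and total conditional variance at most $W$. It bounds the probability of exceeding $x$ in absolute value by $2\exp(-x^2/(2W+2Rx))$. Apply it with failure probability $2e^{-4L_t}$ to each $t$ and each of the at most $2N$ coordinates. With probability at least $1-\delta$,
$$\|Y_t\|\le C\big(\sqrt{\bar NL_t/t}+\bar NL_t/t\big)\qquad\text{for all }t.$$

Since $t/L_t$ increases, we may take for $t_0$ the first $t$ with $t\ge C_2n_dNL_t$, where $C_2$ is a large constant. For $t\ge t_0$ we have $\|Y_t\|\le C\sqrt{\bar NL_t/t}$ and $t_0\le Cn_dNL_t$, so Eq. (16) gives Eq. (8). For $t<t_0$, the right side of Eq. (8) exceeds $1$ once $C\ge C_2$.

*Part 4.* We show that $|b^o_{\gamma|k}-T_k(x_\gamma)|\le Ch_1$ by induction on $k$. Let $\sigma=\gamma|(k-1)$. By Eq. (11), $\psi^{b^o}_\sigma$ is a mixture of the conditional pdfs $f_U(v_k\mid X(\tau,0))$. Each $X(\tau,0)$ is within $Ch_1$ of $(b^o_{\gamma|l})_{l<k}$, and hence of $(T_l(x_\gamma))_{l<k}$.

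Thus $\psi^{b^o}_\sigma$ is within $Ch_1$ of the conditional input pdf that defines $T_k(x_\gamma)$. Likewise, $G'$ is within $Ch_1$ of the corresponding conditional target pdf. All these pdfs are bounded below, so Eq. (12) completes the induction.

Each component of $u^o(x)$ is within $Ch_1$ of an average of that component over weights $u^o_\gamma$ with $\|x_\gamma-x\|\le h_1$. Since $T$ is Lipschitz, the first estimate follows. Every $v$ is within $Ch_1$ of its winning weight, so $\|T(x_{w^o(v)})-v\|\le Ch_1$. Since $T^{-1}$ is Lipschitz, the second estimate follows. $\diamondsuit$

### C. Scalar inputs with an arbitrary atomless law

We now drop (A1)–(A3). Let $N\ge3$ and $p^o_j>0$, and put $P_j=\sum_{i\le j}p^o_i$. The input has an unknown continuous distribution function $F$. Its support is an unknown interval with endpoints $-\infty\le q_0<q_N\le\infty$.

Put $q_j=F^{-1}(P_j)$ for $0<j<N$, and $\ell_j=q_j-q_{j-1}$ for $1\le j\le N$. An optimal codebook is a sequence
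$$q_0<u_1<\dots<u_N<q_N\qquad\text{with}\qquad(u_j+u_{j+1})/2=q_j .$$
For bounded support this agrees with Section II-A and with Eqs. (9)–(10) of [3].

The state is now the midpoint vector $m\in\mathbb R^{N-1}$. The codebooks with midpoints $m$ are given by $u_1=s$ and $u_{j+1}=2m_j-u_j$. Let $\mathcal I(m)$ be the set of $s$ for which this sequence is nondecreasing. It is a compact interval, possibly empty, because $N\ge3$. The set $\mathcal C=\{m:\mathcal I(m)\ne\emptyset\}$ is a linear image of the cone of nondecreasing sequences, and so is closed and convex.

Define $w(t)=j$ when $m_{j-1}(t)<u(t)\le m_j(t)$, where now $m_0=-\infty$ and $m_N=\infty$. This is a nearest neighbor for every $s\in\mathcal I(m(t))$. The update, with Euclidean projection, is
$$m(t+1)=\operatorname{Proj}_{\mathcal C}\Big(m(t)-\frac\beta t\big(\mathbf 1\{w(t)\le j\}-P_j\big)_{j<N}\Big).\tag{17}$$

To select the output codebook, consider the $s\in\mathcal I(m(t))$ for which $u_1$ is at least the smallest sample seen and $u_N$ is at most the largest. Use the midpoint of this interval, or the midpoint of $\mathcal I(m(t))$ if it is empty.

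**Theorem III-C.1:** *Let $N\ge3$, and let the scalar input be stationary and ergodic, with an atomless law whose support is an interval. A positive target $p^o$ is compatible if and only if*
$$\ell_a-\ell_{a+1}+\dots+\ell_b>0\qquad\text{whenever }1\le a\le b\le N\text{ and }b-a\text{ is even}.\tag{18}$$
*In that case, for every $\beta>0$ and $m(1)\in\mathcal C$, the output codebook converges almost surely to an optimal codebook.*

*Proof:* For a codebook with midpoints $q=(q_1,\dots,q_{N-1})$, let $y_j=u_j-q_{j-1}$ for $j\le N$, and $y_{N+1}=q_N-u_N$. The codebook is optimal exactly when all $y_j>0$. Infinite values impose no constraint.

The finite $y_j$ are affine in $s$, with slope $(-1)^{j-1}$. They can therefore all be made positive exactly when every two of opposite parity have a positive sum. Since $y_j+y_{j+1}=\ell_j$, the sum $y_a+y_{b+1}$ is the left side of Eq. (18). This proves the criterion.

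Assume compatibility. Then $q$ is interior to $\mathcal C$, because strict ordering survives small changes of $m$ at fixed $s$. The mean update is $H_j(m)=F(m_j)-P_j$. Between times $t$ and $(1+\eta)t$ the boundaries move by $O(\eta)$. Since $F$ is uniformly continuous, Lemma III-B.6 applies with slightly shortened intervals.

Define $Y_t$ as before, so that $Y_t\to0$, and put $Z_t=m(t)-q-Y_t$. The argument for Eq. (15) gives, for large $t$,
$$|Z_{t+1}|\le\big|Z_t-t^{-1}\big(\beta H(m(t))-Y_t\big)\big|.$$

Fix $\varepsilon>0$. Each product $D_jH_j(q+D)$ is nonnegative, and $F$ is strictly increasing near each $q_j$. Considering the largest coordinate of $D$ gives $c_\varepsilon>0$ such that $\langle D,H(q+D)\rangle\ge c_\varepsilon|D|$ for $|D|\ge\varepsilon/2$. Since $H$ is bounded and $Y_t\to0$, for large $t$ the condition $|Z_t|\ge\varepsilon$ implies
$$|Z_{t+1}|^2\le|Z_t|^2-\beta c_\varepsilon\varepsilon/t+O(t^{-2}).$$
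In all cases $|Z_{t+1}|\le|Z_t|+O(1/t)$. As $\sum1/t$ diverges, $\limsup|Z_t|\le\varepsilon$. Hence $m(t)\to q$.

By ergodicity, the extreme samples tend to $q_0$ and $q_N$. The endpoints of the interval used to select $s$ are a maximum and a minimum of finitely many affine functions of $m(t)$ and these extremes. They converge to the endpoints of the bounded nonempty open interval on which all $y_j>0$. So $s$ converges to its midpoint, which gives an optimal codebook. $\diamondsuit$

## IV. EXAMPLES AND CONSEQUENCES

### A. Gaussian and cubic input distributions

The simulations of [3] include a Gaussian input and the input $20v^3$, with $v$ uniform on $[0,1]$. The first has unbounded support and the second an unbounded pdf. For the equiprobable target, the lengths $\ell_j$ are in both cases nonincreasing up to some index and nondecreasing after it.

Pair each negative term of Eq. (18) with its neighbor on the side away from that index, taking the left neighbor at the index itself. The pairs are disjoint and have nonnegative sums, and one positive term is left over. Theorem III-C.1 therefore applies to both inputs for every $N\ge3$. By contrast, the target $(0.2,0.6,0.2)$ is incompatible even with a uniform input.

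### B. Equiprobable maps on lattices with equal sides

**Corollary IV-B.1:** *Assume (A1), let $d\ge2$, and let $n$ be a sufficiently large power of two. A relabeling of the network of Section III on the $n\times\dots\times n$ lattice converges almost surely to an optimal codebook for the target $p^o_\gamma=1/N$. The estimates in part 4) of Theorem III-A.1 hold with the bound $CN^{-1/(2^d-1)}$.*

*Proof:* Enlarge $M$ to a power of two. Let $n_1$ be the largest power of two with $(Mn_1)^{2^d-1}\le N=n^d$. Put $n_k=Mn_{k-1}^2$ for $1<k<d$, and $n_d=N/(n_1\cdots n_{d-1})$. For large $n$, (A3) holds, and $n_1$ divides $n$ and every $n_k$.

Divide the cube into subcubes of side $1/n_1$. The graded lattice and the equal-sided lattice have the same number of centers in the interior of each subcube. Since $d\ge2$, there is a homeomorphism of each subcube that fixes its boundary and carries the second set of centers to the first. Together these form an orientation preserving homeomorphism $\Theta$ with $\|\Theta(x)-x\|\le1/n_1$. Relabel the neurons by $\Theta$, output $\hat u\circ\Theta$, and apply Theorem III-A.1 with $f_X=1$. $\diamondsuit$

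### C. The exponent of the learning rate

Since $p(b)$ is Lipschitz, Eq. (8) also bounds the error in the winning probabilities. The exponent $1/2$ in that bound cannot be improved.

**Proposition IV-C.1:** *Fix $d$, $\Lambda>1$ and $p^o_\gamma\in(0,1)$. There is $c>0$, depending on these data, such that every rule that forms a codebook from $t$ independent samples has $|p_\gamma-p^o_\gamma|\ge c/\sqrt t$ with probability at least $c$, for some $f_U\in\mathcal F_\Lambda$.*

*Proof:* Let $\eta=\frac12\min(p^o_\gamma,1-p^o_\gamma)$. Consider the convex subsets $W$ of the cube with volume within $\eta$ of $p^o_\gamma$. By Blaschke's selection theorem, their indicators form an $L^1$-compact family, and none is constant. So there are smooth functions $g_1,\dots,g_r$ of mean zero with $\max_i|\int_Wg_i|\ge1$ for every such $W$.

Let $f_0=1$ and $f_i=1+\varepsilon g_i$, where $\varepsilon=c'/\sqrt t$ and $c'$ is small. These pdfs lie in $\mathcal F_\Lambda$. Every Voronoi cell, being convex, misses the probability $p^o_\gamma$ by at least $\varepsilon/2$ under one of them. When the samples come from $f_0$, one of these $r+1$ failure events, say the $i$th, has probability at least $1/(r+1)$.

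The $\chi^2$ divergence of the sample law under $f_i$ from that under $f_0$ is $(1+\int(f_i-1)^2)^t-1$. For small $c'$, their total variation distance is therefore at most $1/(2r+2)$. The $i$th failure then has probability at least $1/(2r+2)$ under $f_i$. $\diamondsuit$

## V. CONCLUSIONS

For ergodic inputs with a smooth positive density on a cube of any dimension, a graded nested network learns smooth target probabilities exactly. It keeps the nearest neighbor rule and defines a homeomorphism throughout. On the line, every compatible target with at least three neurons can be learned for every ergodic atomless input supported on an interval.

The multivariate theorem requires a known cube and known density bounds. Its cells are elongated, also after the relabeling of Section IV-B, and the constant $M$ has not been evaluated numerically. We have not determined whether the grading (A3) can be replaced by bounded ratios $n_k/n_{k-1}$.

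## REFERENCES

[1] T. Kohonen, *Self-Organizing Maps*. Springer, 1995.

[2] M. Cottrell, J.-C. Fort, and G. Pagès, "Theoretical aspects of the SOM algorithm," *Neurocomputing*, vol. 21, 1998; arXiv:0704.1696.

[3] J. Choi and R. Horowitz, "Topology preserving neural networks that achieve a prescribed feature map probability density distribution," *Proc. American Control Conference*, 2005.

[4] J. Choi and R. Horowitz, "Learning coverage control of mobile sensing agents in one-dimensional stochastic environments," *IEEE Trans. Automatic Control*, vol. 55, no. 3, 2010.

[5] D. DeSieno, "Adding a conscience to competitive learning," *Proc. IEEE Int. Conf. Neural Networks*, 1988.

[6] M. M. Van Hulle, "Kernel-based equiprobabilistic topographic map formation," *Neural Computation*, vol. 10, 1998.

[7] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

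[8] J. Le Ny and G. J. Pappas, "Adaptive algorithms for coverage control and space partitioning in mobile robotic networks," arXiv:1011.0520.

[9] M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo, "Equitable partitioning policies for mobile robotic networks," arXiv:0903.5267, Theorem 5.16 and Example 5.17.

[10] M. Balzer, "Capacity-constrained Voronoi diagrams in continuous spaces," *Proc. Sixth Int. Symp. Voronoi Diagrams*, 2009.

[11] Y. Zeng and Z. Shi, "Transporting quantiles to codebook: Scalable vector quantization without codebook collapse," arXiv:2610.34828.

[12] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

[13] M. M. Van Hulle and D. Martinez, "On an unsupervised learning rule for scalar quantization following the maximum entropy principle," *Neural Computation*, vol. 5, 1993.

[14] P. F. Ash and E. D. Bolker, "Recognizing Dirichlet tessellations," *Geometriae Dedicata*, vol. 19, 1985.

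[15] G. Carlier, A. Galichon, and F. Santambrogio, "From Knothe's transport to Brenier's map and a continuation method for optimal transport," *SIAM J. Math. Anal.*, vol. 41, 2010; arXiv:0810.4153.

[16] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, 1994.

[17] R. Ranga Rao, "Relations between weak and uniform convergence of measures with applications," *Ann. Math. Statist.*, vol. 33, 1962.

[18] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
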